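# How Many Dependence Graphs Does Mutual Information Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble dependence graph estimator (EDGE) of Noshad, Zeng and Hero reduces $N$ samples of a $d$-dimensional pair $(X,Y)$ to more than $d$ bipartite graphs of hash collisions. It combines them to estimate mutual information (MI) with mean squared error (MSE) $O(1/N)$. Hashing erases the locations of the nodes. We ask how many graphs are needed if the estimator may be any function of them, and answer for smooth positive densities on a cube, with $X$ and $Y$ of equal dimension.

If $T$ graphs are built from disjoint subsamples, the minimax MSE is $N^{-1}+N^{-2(1-(d/(d+4))^T)}$, up to a factor $N^{\eta}$ with $\eta\to0$ as the smoothness grows. For $d>4$, the number of graphs needed for the parametric rate is then exactly $\lceil \log 2/\log(1+4/d)\rceil$. If the graphs are built from the same sample, the number is two. Their common sampling noise reveals the location of every node, which gives MSE $O(1/N)$ in time $O(N)$ whenever the smoothness exceeds $d/4$.

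## 1. Introduction

Plug-in estimators of MI have a bias that decays slowly in high dimension. Ensemble methods cancel this bias by combining estimates at several resolutions. They have been developed for kernel estimators [2, 3] and nearest neighbor estimators [4]. Noshad, Zeng and Hero [1] applied them to dependence graphs, whose nodes are hashed grid cells and whose edges count samples. Their estimator runs in linear time, and its parametric rate theorem asks for $d$ derivatives and more than $d$ graphs.

In these works the size of the ensemble is set by the number of bias terms to be cancelled. That count does not tell us what the graphs contain. EDGE extracts one number from each graph, while the graph also has a spectrum, cycles, and correlations with the other graphs. In this paper we allow any function of the graphs and determine how many are needed. We know of no earlier treatment of this question.

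There are three contributions.

- We prove a lower bound for $T$ graphs built from disjoint subsamples. In particular, no function of a single graph has MSE of smaller order than $N^{-8/(d+4)}$, however smooth the density.
- We match the exponent of this bound for every $T$. The optimal ensemble extrapolates different parts of the spectrum over different sets of graphs. It reaches the parametric rate with about $0.173\,d$ graphs.
- We show that two graphs built from the same sample undo the hashing, in linear time. They give the parametric rate in every dimension, for every smoothness above $d/4$.

Section 2 defines the problem. Sections 3 and 4 treat disjoint and shared samples, and Section 5 discusses related methods. Proofs are in Appendices A–C.

## 2. Mutual Information and Dependence Graphs

Let $X$ and $Y$ take values in $[0,1]^p$, with joint density $f$ and marginals $f_X,f_Y$, and put $d=2p$. Writing $J(f)=\int f\log f$, the Shannon MI is
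$$I(f)=J(f)-J(f_X)-J(f_Y).$$

### 2.1. Dependence Graphs

Following [1], a width $\epsilon$ and a shift $b$ assign a point $x$ to the cell
$$H_1(x)=\big(\lfloor (x_1+b)/\epsilon\rfloor,\dots,\lfloor (x_p+b)/\epsilon\rfloor\big).$$
Given i.i.d. samples, let $N_{ij}$ count those with $X$ in cell $i$ and $Y$ in cell $j$. The *dependence graph* $G(\epsilon,b)$ is the bipartite graph on the occupied cells with edge weights $N_{ij}$. We call its two sides rows and columns. The *weight* of a node is its number of samples.

In [1] a second, random hash renames the cells. We take this hash to be ideal: it has no collisions and is drawn afresh for each side of each graph. The estimator therefore knows $\epsilon$ and $b$ but sees the table $(N_{ij})$ only up to row and column permutations. Collisions can be simulated from this table, so they would not affect our lower bounds.

A *design* consists of $T$ deterministic widths and $T$ shifts. The shifts may be random but are independent of the data. In a *split* design the graphs use fixed disjoint parts of the $N$ samples. In a *shared* design every graph uses all of them.

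### 2.2. Assumptions

Fix $s>0$ and $L\ge2$. The class $\Sigma(s,L)$ consists of the densities on $[0,1]^d$ satisfying the following.

**A1.** $1/L\le f\le L$.

**A2.** The partial derivatives of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $R_T^{\rm split}(N)$ and $R_T^{\rm shared}(N)$ be the infimum of $\sup_{f\in\Sigma(s,L)}\mathbb E(\widehat I-I(f))^2$ over designs of the given kind and all, possibly randomized, functions $\widehat I$ of their graphs. Constants $c,C$ do not depend on $N$, $f$ or the widths and shifts.

We use two elementary operations. First, listing the edges with multiplicity in random order splits a graph into independent subsamples. Second, when $b=0$ and $1/\epsilon$ is an integer, moving each sample to a uniformly random column produces a graph for the density $(x,y)\mapsto f_X(x)$. The same works for $f_Y$, so for upper bounds it suffices to estimate $J(f)$.

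## 3. Ensembles on Disjoint Subsamples

Put
$$\theta=\frac{d}{d+4},\qquad \rho_T=1-\theta^T .$$

### 3.1. Lower Bound

**Theorem 3.1.** *There is an absolute constant $\epsilon_*>0$ with the following property. Take a split design with $T<d/4$, and let $\epsilon_1\le\dots\le\epsilon_{T'}$ be those of its widths that are at most $\epsilon_*$. For every $s$, every estimator has worst-case MSE at least $c\,\mathcal E^2$, where*
$$\mathcal E=\max_{0\le t\le T'}\ \min\Big\{1,\frac1{N\epsilon_t^{p}}\Big\}\prod_{r=t+1}^{T'}\epsilon_r^2 \tag{1}$$
*and the minimum is read as $1$ for $t=0$.*

The factors in (1) describe two losses. A fine graph has too few samples per node to detect a weak dependence. A coarser graph detects it, but cannot tell how much of it was averaged away inside the cells.

**Corollary 3.2.** *For every $s$ and $T$, $\;R_T^{\rm split}(N)\ge c\,(N^{-1}+N^{-2\rho_T})$.*

If all widths have the same order, as in EDGE, the terms $t=0$ and $t=T'$ in (1) show that a split design needs $T\ge d/4$ for the parametric rate. Widths of different orders do better.

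### 3.2. The Base Estimator

Let $b=0$, let $1/\epsilon$ be an integer, and put $K=\epsilon^{-p}$. We treat $K\times K$ arrays as kernels with respect to the uniform probability measure, so that $(AB)_{ij}=K^{-1}\sum_kA_{ik}B_{kj}$. The identity $\mathrm{Id}$, inverses and singular values refer to this product. Let $W=W_\epsilon$ be the array of cell averages of $f$. A subsample of size $n$ gives the unbiased estimate $\widehat W_{ij}=K^2N_{ij}/n$.

For an integer $q$ and a threshold $\lambda>0$, define
$$S_\mu(A)=(\mathrm{Id}+AA^\top/\mu^2)^{-1}A,\qquad F_\lambda(A)=A+\sum_{l=1}^q(-1)^l\binom ql S_{\lambda/\sqrt l}(A).$$
The filter $F_\lambda$ multiplies a singular value $z$ by $\prod_{l=1}^q lz^2/(\lambda^2+lz^2)$, so it suppresses singular values below $\lambda$. The base functional is
$$\Phi_\lambda(A)=K^{-2}\sum_{i,j}\big[A_{ij}\log F_\lambda(A)_{ij}-F_\lambda(A)_{ij}\big].$$
We define $\Phi_0$ by the same formula with $F_0(A)=A$.

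Half of a graph's samples are used for a pilot estimate $A$ of $W$, described in Appendix B. The rest give independent estimates $\widehat W_1,\dots,\widehat W_q$. Following Koltchinskii and Li [13], we set
$$\widehat\Phi_\lambda=\sum_{k=0}^q\frac1{k!}\,\Phi_\lambda^{(k)}(A)\big[\widehat W_1-A,\dots,\widehat W_k-A\big]. \tag{2}$$
We truncate (2) to a large fixed interval, and set it to zero if $F_\lambda(A)$ has a nonpositive entry.

### 3.3. The Ensemble and Its Convergence Rate

Given $\eta>0$, let $\kappa=\min\{\eta,1-\theta\}/5$ and $q=\lceil2/\kappa\rceil$. Build $G_t=G(\epsilon_t,0)$ from $\lfloor N/T\rfloor$ samples, with
$$\epsilon_t=1/\lceil N^{\theta^t/p}\rceil,\qquad K_t=\epsilon_t^{-p}\asymp N^{\theta^t},\qquad \lambda_t=N^\kappa\sqrt{K_t/N}.$$
The graphs $G_t,\dots,G_T$ can resolve singular values of size $\lambda_t$. We extrapolate each band of the spectrum over the graphs that resolve it:
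$$\widehat J=1+\sum_{t=1}^T\sum_{r=t}^Tw_{t,r}\big(\widehat\Phi_{\lambda_t}(G_r)-\widehat\Phi_{\lambda_{t-1}}(G_r)\big),\qquad w_{t,r}=\prod_{\substack{t\le j\le T\\ j\ne r}}\frac{\epsilon_j^2}{\epsilon_j^2-\epsilon_r^2}. \tag{3}$$
The subtracted term is omitted for $t=1$.

**Theorem 3.3.** *For every $d$, $T$ and $\eta>0$ there is $s_0$ such that, for $s\ge s_0$, the polynomial-time estimator (3) gives*
$$R_T^{\rm split}(N)\le C\,(N^{-1}+N^{-2\rho_T+\eta}).$$

Since $2^{1/T}$ is irrational for $T\ge2$, we have $\rho_T=1/2$ only when $(d,T)=(4,1)$. Corollary 3.2 and Theorem 3.3 therefore give the exact count.

**Corollary 3.4.** *Let $d\ne4$. Then $R_T^{\rm split}(N)=O(1/N)$ for all sufficiently large $s$ if and only if*
$$T\ge\left\lceil\frac{\log2}{\log(1+4/d)}\right\rceil .$$

For $d=6,10,20,100$ this number is $2,3,4,18$.

## 4. Two Graphs on the Same Sample

### 4.1. Recovering the Cells

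Fix $0<\gamma\le1/4$ and an integer $m$ with $K=m^p\asymp N^{1-\gamma}$. Put
$$D=N/K,\qquad \ell=\lceil\log N\rceil,\qquad \delta=\ell^2/D,\qquad \Delta=\ell^3,\qquad r=\lceil12/\gamma\rceil .$$
Build $G=G(1/m,0)$ and $G'=G(1/m,\delta/m)$ from the same sample. The shift moves so few samples that the two graphs can be aligned. The samples that do move then show which cells are adjacent.

> **Algorithm 1: Cell recovery**
>
> 1. Compute all node weights. Delete the nodes of $G'$ with weight at most $\Delta$, keeping the other weights as computed.
> 2. Give each node a *signature*: the sorted list of the $2\Delta$ largest weights among its distinct neighbors.
> 3. Identify a node of $G$ with a node on the same side of $G'$ if their signatures have sublists of length $2r$ that agree entrywise to within $\Delta$.
> 4. Call an edge *lost* if it is only in $G$, and *new* if it is only in $G'$. Draw an arrow from row $i$ to row $k$ if at least $\ell$ columns $j$ have $(i,j)$ lost and $(k,j)$ new. Do the same for columns.
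> 5. On each side, label the source of the arrows $0$ and its successors $e_1,\dots,e_p$. Continue in topological order. A node whose only predecessor is $ae_l$ gets $(a+1)e_l$. Any other node gets the coordinatewise maximum of its predecessors.

**Theorem 4.1.** *Under A1 alone, with probability $1-O(N^{-2})$, Algorithm 1 returns the true cell of every node of $G$, up to one permutation of the coordinates of $X$ and one of the coordinates of $Y$. It runs in time $O(N)$.*

### 4.2. Convergence Rate and Computational Complexity

**Theorem 4.2.** *For every $s>d/4$, $\;R_2^{\rm shared}(N)=O(1/N)$. The estimator uses $O(N)$ arithmetic operations and evaluations of the logarithm.*

For $T=1$, Corollary 3.2 also covers shared designs. Hence **for $d>4$ and $s>d/4$, the parametric rate needs exactly two graphs on a shared sample.**

The threshold $d/4$ cannot be lowered even with raw data, by the argument of Birgé and Massart [5]. Add to the uniform density randomly signed bumps of width $h$ and height $ch^s$, with mean zero in each coordinate. They create MI of order $h^{2s}$ and cannot be reliably detected when $N^2h^{4s+d}\le1$.

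## 5. Comparison to Other Methods

| Observations | Graphs used for MSE $O(1/N)$ | Smoothness |
|---|---|---|
| EDGE [1] | more than $d$ | $s\ge d$ |
| Split design, $d>4$ | $\lceil\log2/\log(1+4/d)\rceil$, optimal | $s$ large |
| Shared design, $d>4$ | $2$, optimal | $s>d/4$ |

Our setting is narrower than that of [1], which also considers other divergences, mixed variables and unknown supports.

Kernel ensembles reach the parametric rate for $s>d/2$ [3], and the weighted nearest neighbor estimator of [4] cancels $\lfloor d/4\rfloor$ bias terms. These results give sufficient ensemble sizes for particular statistics. With raw data the threshold $d/4$ is classical [5, 6]. The last step of Theorem 4.2 adapts the second-order estimators of those papers to binned data.

Estimation without labels has been studied for graphons [7, 8], their entropy [9], and histograms [10]. There the target is a property of the distribution that generates the observed graph or histogram. Our target also depends on the density inside the cells, which is why several graphs are needed.

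Several of our tools have precedents. The parity construction in Appendix A is modeled on the switching components of discrete tomography [11], and its second moment calculation is of the kind used for block models [12]. Matching nodes by the degrees of their neighbors comes from [14, 15] and was extended to inhomogeneous graphs in [16]. The algorithms of [15, 16] tolerate much more noise than ours. Here the noise is very small, and it carries the geometry that we want to recover.

## 6. Conclusion

For $d>4$, one dependence graph loses information that no estimator can restore. Each further independent graph multiplies $1-\rho_T$ by $d/(d+4)$, whereas one further graph on the same sample restores the whole grid.

The smoothness $s_0$ in Theorem 3.3 is large, and we have not determined the split-sample rate for moderate $s$. For $(d,T)=(4,1)$ we obtain only $N^{-1+\eta}$. Theorem 4.1 uses a chosen pair of hashes, and we leave open whether the widths used by EDGE also reveal the cells.

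## A. Lower Bound Proof

We first construct two bumps that have different norms but the same unlabeled cell averages.

**Lemma A.1.** *There is $\epsilon_*\in(0,1/4)$ such that for each $\epsilon\le\epsilon_*$ there are smooth $\phi_0,\phi_1:\mathbb R^2\to[0,1]$, with disjoint supports in $[1/4,3/4]^2$ and derivative bounds independent of $\epsilon$, satisfying the following.*

*(a) For every shift $b$, some permutation of the cells contained in $[0,1]^2$ exchanges the cell averages of $\phi_0$ and $\phi_1$.*

*(b) The numbers $\beta_k=\int\phi_0^k-\int\phi_1^k$ satisfy $|\beta_2|\ge c\epsilon^2$ and $|\beta_k|\le Ck\epsilon^2$.*

*Proof.* Let $S(x_1,x_2)=(2x_2-x_1,x_2)$. This is an area-preserving involution that preserves $\mathbb Z^2$ and fixes $(1,1)$. It therefore preserves the set of cell centers $\epsilon\mathbb Z^2+(\epsilon/2-b)(1,1)$. Also $Se_1=-e_1$ and $Se_2=w:=(2,1)$.

Let $\varphi$ be a nonzero smooth radial bump with values in $[0,1]$, center $z=(0.4,0.5)$ and radius $0.01$. Write $A_v\psi(x)=\int_{-1/2}^{1/2}\psi(x+\epsilon uv)\,du$, and set
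$$\phi_0=A_w\varphi,\qquad \phi_1=(A_{e_2}\varphi)\circ S.$$
The cell averages of a function $\psi$ are the values of $A_{e_1}A_{e_2}\psi$ at the centers. Since $A_v(\psi\circ S)=(A_{Sv}\psi)\circ S$ and $A_{-v}=A_v$,
$$A_{e_1}A_{e_2}\phi_1=(A_{e_1}A_wA_{e_2}\varphi)\circ S=(A_{e_1}A_{e_2}\phi_0)\circ S .$$
For small $\epsilon$, both $\phi_0$ and $A_{e_1}A_{e_2}\phi_0$ are supported in the disc of radius $0.02$ about $z$. The image of this disc under $S$ lies within $0.06$ of $(0.6,0.5)$. Swapping each center in the disc with its image proves (a).

We have $A_v\varphi=\varphi+\frac{\epsilon^2}{24}\partial_v^2\varphi+O(\epsilon^4)$, which gives the bound on $\beta_k$. By radial symmetry,
$$\int(A_v\varphi)^2=\int\varphi^2-\frac{\epsilon^2|v|^2}{12}\int(\partial_1\varphi)^2+O(\epsilon^4).$$
As $|w|^2=5$ and $|e_2|^2=1$, (b) follows. ∎

***Proof of Theorem 3.1.***

*Widths above $\epsilon_*$.* These grids have at most $T(1+1/\epsilon_*)$ cut points in $[1/4,3/4]$ in total. Divide that interval into $\lceil2T(1+1/\epsilon_*)\rceil$ equal open intervals. One of them contains no such cut point with probability at least $1/2$. Let $h$ be a translate of a fixed nonzero smooth function, supported in this interval, with $|h|\le1$ and $\int h=0$.

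We condition on shifts in this event, which costs at most a factor $2$ in the risk. Under the densities below, these graphs then have the same law as under the uniform density.

*Two hypotheses.* Fix $t$ and let $\mathcal S=\{t+1,\dots,T'\}$. For $r\in\mathcal S$, place the bumps $\phi_0^{(r)},\phi_1^{(r)}$ for width $\epsilon_r$ on the coordinates $(x_{2r-1},x_{2r})$. Let $\mathcal U$ be the set of unused coordinates of $x$. It is nonempty because $2T<p$. Define
$$a_\pm(x)=\prod_{l\in\mathcal U}h(x_l)\sum_{\omega}\prod_{r\in\mathcal S}\phi^{(r)}_{\omega_r}(x_{2r-1},x_{2r}),\qquad u(y)=\prod_{l=1}^ph(y_l),$$
where $\omega\in\{0,1\}^{\mathcal S}$ has even sum for $a_+$ and odd sum for $a_-$. The summands have disjoint supports, so $|a_\pm|\le1$. Put
$$f_\pm=1+\alpha\,a_\pm(x)u(y),\qquad \alpha^2=\alpha_0^2\min\{1,1/(N\epsilon_t^p)\}.$$
For a small constant $\alpha_0$, both densities lie in $\Sigma(s,L)$ and have uniform marginals. Expanding $(1+z)\log(1+z)$ gives
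$$I(f_+)-I(f_-)=\sum_{k\ge2}\frac{(-\alpha)^k}{k(k-1)}\Big(\int h^k\Big)^{p+|\mathcal U|}\prod_{r\in\mathcal S}\beta_k^{(r)}.$$
By Lemma A.1(b), the term $k=2$ dominates when $\alpha_0$ is small. Thus
$$|I(f_+)-I(f_-)|\ge c\,\alpha^2\prod_{r\in\mathcal S}\epsilon_r^2. \tag{4}$$

*Graphs with $r>t$.* Apply the permutation of Lemma A.1(a) in the coordinates $(x_{2r-1},x_{2r})$. It preserves cell volumes and flips $\omega_r$. So it maps the cell probabilities of $f_+$ to those of $f_-$, and $G_r$ has the same law under both.

*Graphs with $r\le t$.* Write $\epsilon=\epsilon_r$, so that $N\alpha^2\epsilon^p\le\alpha_0^2$, and let $n\le N$ be the sample size. Under either hypothesis, the law of the graph is unchanged if we permute the cells contained in the cube uniformly at random, independently on the two sides. The chi-square divergence of the resulting mixture from the law under the uniform density satisfies
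$$1+\chi^2=\mathbb E(1+\alpha^2\xi\zeta)^n\le\mathbb E\,e^{n\alpha^2\xi\zeta}.$$
Here $\xi=\epsilon^p\sum_i\bar a_i\bar a_{\pi(i)}$, the $\bar a_i$ are the cell averages of $a_\pm$, and $\pi$ is a uniform permutation. The independent variable $\zeta$ is formed from $u$ in the same way.

Since $\sum_i\bar a_i=0$, we have $\mathbb E\xi=0$. Revealing $\pi$ one value at a time gives at most $\epsilon^{-p}$ martingale differences, each bounded by $4\epsilon^p$. Hence $\mathbb Ee^{v\xi}\le e^{8v^2\epsilon^p}$ for all $v$, and likewise for $\zeta$. With $v=n\alpha^2$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{v\xi\zeta}\le\mathbb Ee^{8v^2\epsilon^p\zeta^2}=\mathbb Ee^{4v\epsilon^{p/2}\zeta g}\le\mathbb Ee^{128v^2\epsilon^{2p}g^2}\le(1-256\alpha_0^4)^{-1/2}.$$

Given the shifts, the graphs are independent. So for small $\alpha_0$ their joint laws under $f_+$ and $f_-$ are within $1/2$ in total variation. Le Cam's two-point bound and (4) give the $t$-th term of (1). ∎

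***Proof of Corollary 3.2.*** For a fixed $h$ as above, the MI of $1+\alpha\prod_lh(x_l)h(y_l)$ has nonzero derivative at a small fixed $\alpha>0$. Two values of $\alpha$ at distance $cN^{-1/2}$ give the term $1/N$, even for raw data.

It remains to treat $\rho_T<1/2$. Then $1+4T/d\le\theta^{-T}<2$, so Theorem 3.1 applies. Put $P_t=\prod_{r=t+1}^{T'}\epsilon_r^2$ and $Q_t=P_t/(N\mathcal E)$. Since $P_0\le\mathcal E$, there is a largest $t_0$ with $P_{t_0}\le\mathcal E$, and $Q_{t_0}\le1/N$.

For $t>t_0$, (1) forces $\epsilon_t^p\ge Q_t$. Therefore
$$Q_{t-1}=Q_t\epsilon_t^2\ge Q_t^{1+2/p}=Q_t^{1/\theta}.$$
Iterating gives $1/(N\mathcal E)=Q_{T'}\le N^{-\theta^{T'-t_0}}\le N^{-\theta^T}$, that is, $\mathcal E\ge N^{-\rho_T}$. ∎

## B. Bias and Variance of the Ensemble

Throughout, $N$ is large. Fix a small $\nu>0$ and put $s_0=3/\nu$. The symbol $\Lambda$ denotes a quantity $CN^{a\nu}$, with $a$ depending only on $d,T,\kappa$. It may change from line to line and absorbs logarithms. We take $\nu$ so small that each of the finitely many such quantities is both $o(N^{\kappa/2})$ and $o(1/\epsilon_T)$. In particular $\Lambda\lambda_t=o(1)$.

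We use three classical facts about polynomials $u$ of degree at most $n$ in each variable on $[0,1]^d$ [17].

- (Jackson) Every $f\in\Sigma(s,L)$ is uniformly within $Cn^{-s}$ of such a polynomial.
- (Markov) $\|\partial_lu\|_\infty\le2n^2\|u\|_\infty$.
- (Nikolskii) $\|u\|_\infty\le(n+1)^d\|u\|_{L_2}$.

By the first, $f$ is within $O(N^{-3})$ of a polynomial density of degree at most $N^\nu$ in each variable. Replacing $f$ by it changes $J(f)$ by $O(N^{-3})$ and the law of the sample by $O(N^{-2})$ in total variation. The weights in (3) are bounded, since $\epsilon_t/\epsilon_{t+1}\to0$, so $\widehat J$ is bounded. We may therefore assume that $f$ is such a polynomial, with $c\le f\le C$.

For arrays, let $\langle A,B\rangle=K^{-2}\sum A_{ij}B_{ij}$, with norm $\|\cdot\|_2$. Let $\|\cdot\|$ be the operator norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\circ$ the entrywise product. Then
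$$\|A\|\le\|A\|_2\le\|A\|_\infty,\qquad \|AB\|_2\le\|A\|\,\|B\|_2,\qquad \|ABA'\|_\infty\le\|A\|_\infty\|B\|\,\|A'\|_\infty .$$

### B.1. Bias

**Lemma B.1.** *Let $\epsilon\in\{\epsilon_1,\dots,\epsilon_T\}$.*

*(a) $W_\epsilon=\Pi W_\epsilon\Pi$ for an orthogonal projection $\Pi$ whose rank and entries are bounded by $\Lambda$.*

*(b) For $\lambda\in\{0,\lambda_1,\dots,\lambda_T\}$ there are polynomials $P_\lambda$ of bounded degree, not depending on $\epsilon$, with*
$$\Phi_\lambda(W_\epsilon)=P_\lambda(\epsilon^2)+O(1/N),\qquad P_0(0)=J(f)-1 .$$
*The coefficients of $P_0$ are bounded by $\Lambda$, and those of $P_0-P_\lambda$ by $\Lambda\lambda^2$.*

*Proof.* Let $\mathcal P$ be the space of polynomials on $[0,1]^p$ of degree at most $N^\nu$ in each variable. On polynomials define
$$M_\tau=\prod_{l=1}^p\sum_{k\ge0}\frac{(\tau\partial_l^2/4)^k}{(2k+1)!}.$$
For $\tau=\epsilon^2$, the value of $M_\tau u$ at a cell center is the cell average of $u$. Hence the mean of a polynomial $v$ over the centers is $\int M_\tau^{-1}v$. Define $\Gamma_\tau$ on $\mathcal P$ by $\int u\,\Gamma_\tau v=\int M_\tau^{-1}(uv)$.

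In a real orthonormal basis of $\mathcal P$, both $M=M_\tau$ and $\Gamma=\Gamma_\tau$ are matrices polynomial in $\tau$. By the Markov and Nikolskii inequalities, they are within $0.01$ of the identity in norm for complex $|\tau|\le\tau_0$, where $1/\tau_0\le\Lambda$. Note that $\epsilon^2\le\tau_0/2$.

In particular, the $L_2$ norms over the centers and over the cube are equivalent on $\mathcal P$. Let $\Pi$ project onto the restrictions of $\mathcal P$ to the centers. Nikolskii's inequality bounds its entries, which proves (a).

Identify $f$ with its real coefficient matrix. Then $W_\epsilon$ is the restriction to the centers of $f_\tau=MfM^\top$, and the product of two restricted kernels $A,B$ corresponds to $A\Gamma B$. Put $\Theta=M^\top\Gamma M$. It follows that $S_\mu(W_\epsilon)$ is the restriction of
$$M\,s_\tau M^\top,\qquad s_\tau=(\mathrm{Id}+f\Theta f^\top\Theta/\mu^2)^{-1}f .$$
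To bound $s_\tau$ for complex $|\tau|\le\tau_0$, consider
$$\Xi=\begin{pmatrix}\Theta^{-1}&-f/\mu\\ f^\top/\mu&\Theta^{-1}\end{pmatrix}.$$
Its off-diagonal part is skew-Hermitian. So $\operatorname{Re}z^*\Xi z\ge|z|^2/2$ and $\|\Xi^{-1}\|\le2$. By the Schur complement formula, $s_\tau$ is well defined and the upper right block of $\Xi^{-1}$ is $\Theta s_\tau\Theta/\mu$. Thus $s_\tau$ is analytic in $\tau$ and $\|s_\tau\|\le C\mu$.

Consequently $W_\epsilon-F_\lambda(W_\epsilon)$ is the restriction of a polynomial kernel $u_\tau$ that is analytic in $\tau$ and has norm at most $C\lambda$. Apply Cauchy's estimate in $\tau$, and the Markov and Nikolskii inequalities in $(x,y)$. For $0\le\tau\le\epsilon_T^2$, all derivatives of bounded order in $(\tau,x,y)$ are at most $\Lambda$ for $f_\tau$ and at most $\Lambda\lambda$ for $u_\tau$. In particular, $f_\tau-f$ and $u_\tau$ are uniformly $o(1)$.

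Now $\Phi_0(W_\epsilon)$ and $\Phi_0(W_\epsilon)-\Phi_\lambda(W_\epsilon)$ are the means over the centers of
$$f_\tau\log f_\tau-f_\tau\qquad\text{and}\qquad u_\tau^2\int_0^1\frac{v\,dv}{f_\tau-vu_\tau}.$$
Their derivatives of bounded order are at most $\Lambda$ and $\Lambda\lambda^2$, respectively.

Fix $j_0$ with $\epsilon_T^{2j_0}\le N^{-2}$. By the Euler–Maclaurin formula, the mean of a smooth $\psi$ over the centers is
$$\sum_{j<j_0}\epsilon^{2j}\int\mathcal D_j\psi+O(\epsilon^{2j_0}\|\psi\|_{C^{2j_0}}),$$
where $\mathcal D_j$ is a fixed differential operator of order $2j$ and $\mathcal D_0=1$. Taylor expansion in $\tau$ to order $j_0$ gives (b). ∎

### B.2. Variance

Fix one of the graphs, with $K$ cells per side and empty cells added as zero rows or columns. Put $\sigma=\sqrt{K/N}$ and $\sigma_0=\sigma\log^2N$. All operations below commute with row and column permutations, so we analyze them under the true labels.

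Let $E=\widehat W-W$ for a subsample of size $n\ge N/\log^2N$, and let $B$ be a fixed array. By A1,
$$\mathbb E\langle E,B\rangle^2\le\frac Cn\|B\|_2^2,\qquad \mathbb E(EB)_{ij}^2\le\frac{CK}{n}\cdot\frac1K\sum_kB_{kj}^2 . \tag{5}$$
Also, with probability $1-N^{-\omega(1)}$,
$$\max\{\|EB\|_\infty,\ \|BE\|_\infty,\ \|B\circ E\|\}\le\sigma_0\|B\|_\infty . \tag{6}$$
To see (6), take $\|B\|_\infty=1$. Each entry of $EB$ or $BE$, and the operator $B\circ E$, is a sum of independent centered terms of norm at most $a=CK/n$. Its scalar or matrix variance is at most $v=CK/n$. The scalar and matrix Bernstein inequalities [18] bound the tail at $x$ by $2K\exp(-x^2/(2v+2ax/3))$, and we take $x=\sqrt{K/n}\,\log N$. The transposed forms of (5) and (6) hold as well.

**Lemma B.2.** *There is a polynomial-time pilot $A$ with $\|A-W\|_\infty\le\Lambda\sigma$ with probability $1-O(N^{-2})$.*

*Proof.* Take three independent estimates $W+E_1$, $W+E_2$, $W+E_3$. Let $\widetilde W$ keep the singular values of the first that exceed $2\sigma_0$, and let $\widetilde W^+$ be its pseudoinverse. Set
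$$A'=(W+E_2)\,\widetilde W^+\,(W+E_3).$$
Suppose $\|E_1\|\le\sigma_0$, as (6) allows. Then $\|W-\widetilde W\|\le3\sigma_0$ and $\|\widetilde W^+\|\le1/(2\sigma_0)$, and Weyl's inequality gives $\operatorname{rank}\widetilde W\le\operatorname{rank}W\le\Lambda$. Substituting $W=\widetilde W+(W-\widetilde W)$ gives
$$\|W\widetilde W^+\|,\ \|\widetilde W^+W\|\le3,\qquad \|W\widetilde W^+W-W\|\le14\sigma_0 .$$

By Lemma B.1(a), the last array has entries bounded by $\Lambda\sigma$. For the same reason, the rows of $W\widetilde W^+$ and the columns of $\widetilde W^+W$ have mean square at most $\Lambda$. By (5), the entries of $E_2\widetilde W^+W$ and $W\widetilde W^+E_3$ therefore have second moment at most $\Lambda\sigma^2$. Applying (5) twice, the entries of $E_2\widetilde W^+E_3$ have second moment at most $C\sigma_0^4\|\widetilde W^+\|_2^2\le\Lambda\sigma^2$.

Thus each entry of $A'$ is within $\Lambda\sigma$ of that of $W$ with probability at least $3/4$. Let $A$ be the entrywise median of $\lceil C\log N\rceil$ independent copies of $A'$. ∎

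**Lemma B.3.** *If $\lambda\in\{\lambda_1,\dots,\lambda_T\}$ and $\lambda\ge N^\kappa\sigma$, then $\mathbb E(\widehat\Phi_\lambda-\Phi_\lambda(W))^2=O(1/N)$.*

*Proof.* Because (2) is truncated, we may discard events of probability $O(1/N)$. Condition on a pilot with $\|A-W\|_\infty\le\Lambda\sigma$.

*Derivatives.* For an array $H$, put $\underline H=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix}$. For $\mu=\lambda/\sqrt l$, let
$$R=(\mathrm{Id}-\underline A/\mu)^{-1}=\mathrm{Id}+Q .$$
Then $\|R\|\le1$ and $S_\mu(A)=\mu R_{12}=\mu Q_{12}$, where the subscript denotes the upper right block.

At $A=W$, Lemma B.1(a) gives $\|Q\|_\infty\le\Lambda$. Since $\Lambda\sigma/\lambda=o(1)$, a Neumann series extends this bound to the segment from $W$ to $A$. On that segment the entries of $F_\lambda$ therefore lie in $[c,C]$.

Differentiating the resolvent gives
$$S_\mu^{(j)}(A)[H_1,\dots,H_j]=\mu^{1-j}\sum_\pi\big(R\,\underline H_{\pi(1)}R\cdots\underline H_{\pi(j)}R\big)_{12},$$
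where $\pi$ runs over permutations. Substitute $R=\mathrm{Id}+Q$ and consider the products containing no $Q$. For even $j$ their upper right block is zero. For $j=2i+1$ their coefficient in $F_\lambda^{(j)}$ is $\lambda^{1-j}\sum_{l=0}^q(-1)^l\binom ql l^i$, which vanishes for $i<q$.

Hence, for $1\le j\le q+1$, $F_\lambda^{(j)}$ is a combination of boundedly many *words*, with coefficients $O(\lambda^{1-j})$. A word is the upper right block of a product that contains each $\underline H_i$ once and at least one $Q$.

The function $a\log v-v$ is affine in $a$. By the chain rule, for $1\le k\le q+1$, $\Phi_\lambda^{(k)}(A)[H_1,\dots,H_k]$ is therefore a combination of boundedly many terms with coefficients $O(\lambda^{1-k})$. Each term is the mean of an entrywise product of

- a bounded array depending only on $A$,
- some words, and
- at most one bare factor $H_i$.

Each $H_i$ occurs exactly once in each term.

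*Taylor remainder.* In (2), write $\widehat W_i-A=E_i+(W-A)$ and expand. The terms containing no $E_i$ form the Taylor polynomial of $\Phi_\lambda(W)$ at $A$. By the description above, its error is at most $\Lambda\lambda^{-q}\sigma^{q+1}=O(1/N)$.

*Random terms.* Any other term contains some $E_i$, say $E_1$. It equals $\langle E_1,Z\rangle$ with $Z$ independent of $E_1$. By (5), it suffices to show that $\|Z\|_2\le C$ with probability $1-N^{-\omega(1)}$.

For $k=1$ this holds because $\|R\|\le1$ makes $F_\lambda'(A)$ bounded in $\|\cdot\|_2$.

Let $k\ge2$. A product containing a $Q$ and $j$ distinct factors $\underline H_i$ has entries bounded by $\Lambda\sigma^j$. To see this, start at that $Q$ and multiply outward, applying (6) at each $E_i$, which is independent of the product so far. If $E_1$ is the bare factor, this already gives $\|Z\|_2\le\Lambda(\sigma/\lambda)^{k-1}$.

Otherwise, up to its coefficient, the term is $\langle U,(V\underline E_1V')_{12}\rangle$, where $U$ collects the other entrywise factors. If $U$ contains $j$ of the $H_i$, then $\|U\|\le\Lambda\sigma^j$. Here we use the last bound in (6) when $U$ contains a bare $E_i$. Up to the same coefficient,
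$$Z=V_{11}^\top U\,V_{22}'^{\top}-\big(V_{12}^\top U\,V_{12}'^{\top}\big)^\top .$$
One of $V,V'$ contains a $Q$. Bound that factor in $\|\cdot\|_2$ and the other two in operator norm. Again $\|Z\|_2\le\Lambda(\sigma/\lambda)^{k-1}=o(1)$. ∎

### B.3. Proof of Theorem 3.3

Since $K_r\le K_t$ for $r\ge t$, Lemma B.3 applies to every term of (3). By that lemma and Lemma B.1, we may replace $\widehat\Phi_\lambda(G_r)$ by $P_\lambda(\epsilon_r^2)$ at a mean square cost of $O(1/N)$.

The inner sum in (3) is then the value at zero of the Lagrange interpolant of $P_{\lambda_t}-P_{\lambda_{t-1}}$ at $\epsilon_t^2,\dots,\epsilon_T^2$. For $t=1$ the polynomial is $P_{\lambda_1}$, and we read $\lambda_{t-1}$ as $1$ below. We have $\frac2p\sum_{r=t}^T\theta^r=\theta^{t-1}-\theta^T$. So the interpolation error at zero is at most
$$\Lambda\lambda_{t-1}^2\prod_{r=t}^T\epsilon_r^2\le\Lambda N^{2\kappa+\theta^{t-1}-1}N^{-\theta^{t-1}+\theta^T}=\Lambda N^{2\kappa-\rho_T}.$$

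The exact values at zero telescope to $P_{\lambda_T}(0)$. This differs from $J(f)-1$ by at most $\Lambda\lambda_T^2\le\Lambda N^{2\kappa-\rho_T}$. The MSE is therefore $O(N^{-1}+N^{5\kappa-2\rho_T})$, and $5\kappa\le\eta$. ∎

## C. Two-Graph Proofs

### C.1. Proof of Theorem 4.1

Replace the sample by a Poisson process of intensity $Nf$. Conditioning on exactly $N$ points multiplies probabilities by $O(\sqrt N)$, so it suffices to bound the failure probability by $O(N^{-3})$. We treat rows; columns are symmetric.

Let $C_i$, $i\in\{0,\dots,m-1\}^p$, be the cells of $G$. Let $C_i'$, $i\in\{0,\dots,m\}^p$, be the cells of $G'$ intersected with the cube. Call $C_i'$ *thin* if some coordinate of $i$ equals $m$. The cell $C_i$ meets only the cells $C'_{i+e}$ with $e\in\{0,1\}^p$. The intersection has volume $\delta^{|e|}(1-\delta)^{p-|e|}/K$, where $|e|=\sum_le_l$.

A sample *moves* if its pair of cell indices differs between the two graphs. By Poisson tail bounds, the following event $\Omega$ has probability $1-N^{-\omega(1)}$.

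1. Each node of either graph contains at most $\Delta$ moved samples.
2. Each node that is not thin has weight within $\ell\sqrt D$ of its mean, which has order $D$.
3. Each set $C_i\times C_j$ or $C_i\times C_j'$ contains at most $\Delta$ samples.

On $\Omega$, Step 1 deletes exactly the thin nodes. Let $M_j,M_j'$ be the weights of column $j$ in $G,G'$. Let $\Gamma(i),\Gamma'(i)$ be the remaining neighbor sets of row $i$. On $\Omega$,
$$|M_j-M_j'|\le\Delta,\qquad |\Gamma(i)\setminus\Gamma'(i)|,\ |\Gamma'(i)\setminus\Gamma(i)|\le\Delta,\qquad |\Gamma(i)|\ge cD/\Delta .$$

*True pairs are identified.* Over $j\in\Gamma(i)\cap\Gamma'(i)$, the $2r$ largest values of $M_j$ and of $M_j'$ agree to within $\Delta$ after sorting. They occur in the two signatures because $2r+\Delta\le2\Delta$.

*False pairs are not identified.* Fix $i\ne k$. Let $\mathrm{Top}$ be the set of the $2\Delta$ heaviest columns in $\Gamma(i)$, with ties broken by index. Let $B$ be the set of integers within $2\Delta$ of one of the $2\Delta$ largest values of $(M_j)_{j\in\Gamma'(k)}$. Then $|B|\le10\Delta^2$.

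On $\Omega$, identifying $i$ with $k$ requires $2r$ columns of $\mathrm{Top}$ with $M_j\in B$. So one of the following occurs.

*(a) At least $r$ columns of $\mathrm{Top}$ lie in $\Gamma'(k)$.* Condition on the $Y$ value of every sample and on whether its $X$ value lies in $C_i$. This fixes $\mathrm{Top}$. Each sample then lies in row $k$ of $G'$ independently, with probability at most $C\delta$ if $X\in C_i$ and at most $C/K$ otherwise.

The events $\{j\in\Gamma'(k)\}$ involve disjoint sets of samples, so they are conditionally independent. When the conditioning is compatible with $\Omega$, each has probability at most $C\delta\Delta+CD/K\le C\ell^5/D$. Hence (a) and $\Omega$ occur together with probability at most $(C\ell^8/D)^r$.

*(b) At least $r$ columns of $\mathrm{Top}\setminus\Gamma'(k)$ have $M_j\in B$.* Condition on the samples with $X\in C_i\cup C_k'$ and on $(M_j)_{j\in\Gamma'(k)}$. This fixes $\Gamma(i)$, $\Gamma'(k)$ and $B$. Every other $M_j$ is a constant plus an independent Poisson variable $Z_j$ with mean $\mu_j\asymp D$.

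On $\Omega$ we have $Z_j\le\mu_j+2\ell\sqrt D$. For $z$ in this range,
$$\mathbb P(Z_j=z)\le h\,\mathbb P(Z_j\ge z),\qquad h=C\ell/\sqrt D,$$
because each of the next $\lfloor\sqrt D/\ell\rfloor$ ratios of consecutive Poisson probabilities is at least $1-C\ell/\sqrt D$.

Let $\mathcal S\subset\Gamma(i)\setminus\Gamma'(k)$ have size $r$. The event $\{\mathcal S\subset\mathrm{Top}\}$ is increasing in $(Z_j)_{j\in\mathcal S}$. So for values $z_j$ in the above range,
$$\mathbb P(\mathcal S\subset\mathrm{Top},\ Z_j=z_j\text{ for all }j\in\mathcal S)\le h^r\,\mathbb P(\mathcal S\subset\mathrm{Top}).$$
At most $|B|^r$ choices of values put every $M_j$, $j\in\mathcal S$, in $B$. Also $\sum_{\mathcal S}\mathbb P(\mathcal S\subset\mathrm{Top})\le(2\Delta)^r$. Hence (b) and $\Omega$ occur together with probability at most $(C\ell^{10}/\sqrt D)^r$.

Both bounds are $O(N^{-5})$ because $r\gamma\ge12$. A union bound over pairs shows that Step 3 is correct with probability $1-O(N^{-3})$.

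*The arrows form the grid.* Let $k=i+e_l$ be a row of $G$. Condition on the samples with $X\in C_i'\cup C_k$, a set disjoint from $C_i\cap C_k'$. When the conditioning is compatible with $\Omega$, at least $K/2$ columns $j$ lie outside $\Gamma'(i)\cup\Gamma(k)$.

Independently for each such $j$, the set $(C_i\cap C_k')\times(C_j\cap C_j')$ contains a sample with probability at least $c\delta D/K$. That sample makes $(i,j)$ lost and $(k,j)$ new. The expected number of these columns is at least $c\ell^2$, so the arrow $i\to k$ is missed with probability at most $e^{-c\ell^2}$.

For any other $k\ne i$, the count in Step 4 is at most $|\Gamma(i)\cap\Gamma'(k)|$. This is at most the number of samples with $X\in C_i\cap C_k'$, plus the number in
$$(C_k'\setminus C_i)\times\bigcup_{j\in\Gamma(i)}C_j'.$$
The first number is Poisson with mean at most $C\delta^2D=o(1)$. Given row $i$ with weight $O(D)$, the second is Poisson with mean at most $CD^2/K=o(1)$. Their sum reaches $\ell$ with probability $N^{-\omega(1)}$. For $k=i$ the count is zero.

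Thus the arrows are exactly $i\to i+e_l$. By induction, Step 5 recovers all indices up to the order of the axes.

*Running time.* Weights and signatures take time $O(N)$ by linear-time selection. In Step 3, list all sublists of length $2r$ and, for $G'$, all their integer perturbations by at most $\Delta$. This gives $K\operatorname{polylog}N$ keys, which are sorted in time $o(N)$. Lost and new edges are found by radix sort. There are at most $\Delta$ of each per node, so Step 4 handles $O(K\Delta^2)$ pairs. The algorithm reports failure if any of these budgets is exceeded. ∎

### C.2. Proof of Theorem 4.2

Let $k=\lceil s\rceil$. Since $s>p/2$, we can choose $0<\gamma\le1/4$ with $(1-\gamma)s/p\ge1/2$. Take $m$ to be $k$ times a power of two, with $m^p\asymp N^{1-\gamma}$. Then $m^{-s}=O(N^{-1/2})$.

The estimator below is invariant under permutations of the axes, and we truncate it to a fixed interval. By Theorem 4.1 we may therefore assume that the cell of each sample is known.

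Group the cells of $[0,1]^d$ into cubic blocks of $k^d$ cells. For a measure $\mu$, let $\mathcal R\mu$ be, on each block, the unique polynomial of degree less than $k$ in each variable with the same cell masses as $\mu$. This map reproduces such polynomials. By scaling, it is bounded on $L_\infty$ and from measures to $L_1$. Hence $\|\mathcal Rf-f\|_\infty=O(N^{-1/2})$.

Let $\Pi_h$ be the orthogonal projection onto piecewise polynomials of total degree less than $k$ on dyadic cubes of side $h\ge k/m$. It is bounded on $L_\infty$, and $\|\Pi_hf-f\|_\infty\le Ch^s$. For a sample $Z$ with point mass $\delta_Z$, the function $\Pi_h\mathcal R\delta_Z$ depends only on the cell of $Z$. It is supported on one cube, is bounded by $Ch^{-d}$, and has mean
$$f_h=\Pi_h\mathcal Rf=\Pi_hf+O(N^{-1/2}).$$

Split the sample into three parts. Let $\widehat f_0$ be the average of these functions over the first part, with $h_0\asymp N^{-1/(2s+d)}$, truncated to $[1/L,L]$. Let $\widehat f_1,\widehat f_2$ be the averages over the other parts, with $h\asymp N^{-1/d}$. Let $\mathcal Q$ be the tensor Gauss quadrature rule with $k$ nodes per axis on each cube of side $h$. It has positive weights and $O(N)$ nodes. With $g(x)=x\log x$, set
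$$\widehat J=\mathcal Q\Big[g(\widehat f_0)+g'(\widehat f_0)(\widehat f_1-\widehat f_0)+\tfrac12g''(\widehat f_0)(\widehat f_1-\widehat f_0)(\widehat f_2-\widehat f_0)\Big].$$
This takes $O(N)$ operations.

*Variance.* For a fixed function $\psi$, Cauchy–Schwarz on each cube gives $\mathbb V[\mathcal Q(\psi\widehat f_i)]\le C\,\mathcal Q(\psi^2)/N$ for $i=1,2$. Also $\mathbb E\,\mathcal Q(\widehat f_2^{\,2})\le C(1+1/(Nh^d))\le C$. Conditioning first on $\widehat f_2$, we obtain $\mathbb V[\widehat J\mid\widehat f_0]=O(1/N)$.

*Conditional mean.* By Taylor's theorem,
$$\mathbb E[\widehat J\mid\widehat f_0]=\mathcal Qg(f_h)+O(\mathcal Q|f_h-\widehat f_0|^3).$$
At every point, Rosenthal's inequality gives
$$\mathbb E|f_h-\widehat f_0|^6\le C\big(h_0^{6s}+(Nh_0^d)^{-3}\big)\le CN^{-6s/(2s+d)}\le C/N .$$
So the remainder has mean square $O(1/N)$.

*Deterministic error.* On each cube, $\Pi_hf$ is a polynomial with bounded derivatives that is bounded away from zero. The Gauss rule is exact to degree $2k-1$, so
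$$\mathcal Qg(f_h)=\int g(\Pi_hf)+O(h^{2k}+N^{-1/2}).$$
Finally, $g'(f)$ also has smoothness $s$, and orthogonality gives
$$\int g(\Pi_hf)-J(f)=\int\big(g'(f)-\Pi_hg'(f)\big)(\Pi_hf-f)+O(h^{2s})=O(h^{2s}).$$
Since $h^{2k}\le h^{2s}=O(N^{-1/2})$, the MSE is $O(1/N)$. ∎
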